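# When Unstructured Marks Need No Model: Real-Time Oracle Bounds and Sharp Thresholds for Capacity-Limited Hotlines

Claude

*Autonomous unpublished manuscript*

## Abstract

A hotline that assesses only some of its calls must infer the content of the others from an evolving latent state. Recordings and transcripts carry information about this state, but their distribution is unknown and may be too complex to estimate. We study when this ignorance is costly. Suppose that assessment is ignorable, that these marks do not affect later events, and that the issue probabilities determine the $r$-dimensional state. Suppose also that the mark law is regular and depends on the state with Hölder smoothness $\beta$. For any given class of state dynamics, arrival processes and assessment rules, we construct a real-time estimator of the issue probabilities that is not told the mark law. Over $n$ assessed calls, its cumulative squared error is at most $1+\varepsilon$ times the minimax risk of an oracle that knows the law, plus $O(n^{r/(2\beta+r)})$. For deterministic Lipschitz trajectories the remainder is $O(n^{1/(2\beta+1)})$, an order that is optimal for $\beta>1$. We then consider Poisson attempts and $m$-smooth trajectories near a path with a monotone trend. For $m,\beta>1$, marks of unknown law asymptotically deliver the whole oracle gain if $\beta>m$, and in the worst case none of it if $\beta<m$. For a nearly constant scalar trajectory and $P$ weak Gaussian marks with unknown loading signs, the same transition occurs at $P\asymp n^{1/(2m+1)}$. The estimator is not computationally efficient.

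## 1 Introduction

A mental health hotline with too few counsellors learns what its callers need from a minority of them. The content of the remaining attempts has to be inferred from assessed calls made at nearby times, so the service benefits from everything an assessed call can reveal. Much of that information sits in a recording or a transcript, for which no credible probability model is available.

Zhang and Ouyang (2026) introduced the Joint Marked Dynamic Factor Model (JM-DFM) for hotline records, extending work on dynamic factors for recurrent events (Chen et al., 2025) and joint latent space models (Zhang et al., 2022). One latent trajectory governs call volume, issue probabilities and a few structured marks. They prove that a retrospective sieve estimator is consistent. They also prove that marks lower the first-order variance of a one-step estimator when the mark model is correct and its loadings are held fixed. Two problems are left open. The first is to handle unstructured or high-dimensional marks, including identifiability and convergence rates. The second is to estimate in real time.

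Classical efficiency theory assumes that one knows how the parameter enters the distribution. Adaptive estimators attain the information bound with an unknown error density, but use a location or regression structure (Stone, 1975; Bickel, 1982). Sharp nonparametric constants (Efromovich, 1996) and Gaussian approximations (Grama and Nussbaum, 2002) are available for a known conditional family, and such approximations can fail for rough trajectories (Brown and Zhang, 1998). Oracle properties for components of different smoothness are also known in regression (Fan and Zhang, 1999). With an unstructured mark, both the distribution and its response to the state are unknown. A change of trajectory can then be imitated by a change of mark law.

Sequential prediction supplies another set of tools. Exponential weighting competes with any member of a list of procedures (Vovk, 1990; Kivinen and Warmuth, 1999; Catoni, 2004). Applied to a net of mark densities, it pays for the metric entropy of those densities (Yang and Barron, 1999), which can far exceed the cost of tracking the trajectory. Gorle and Weissman (2026) study causal estimation from marked Poisson samples with a possibly mismatched path law, but keep the mark channel fixed. Finite partitions are known to retain almost all Fisher information (Vajda, 2002). Retaining information is, however, a different property from sufficiency (Le Cam, 1964; Pollard, 2011), and does not immediately give a risk comparison for a changing state.

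Our construction avoids estimating the mark density. It keeps a finite summary of each mark and imputes the discarded detail from a candidate model, evaluated at that candidate's own current estimate of the state. Imputations are then weighted by their success in predicting later issue labels. The Kullback–Leibler cost of the imputation turns out to be a small multiple of the candidate's own tracking error. An optimal procedure can therefore be imitated without knowing its form or its risk.

We obtain three results, all for quadratic loss, ignorable assessment and marks that do not affect later events. First, we prove a finite-sample oracle inequality for an arbitrary class of dynamics. When the labels determine the state and the mark law is regular and smooth in the state, its leading constant is arbitrarily close to one. Whatever the marks are, the estimator loses at most an additive constant against the minimax risk without them. To our knowledge, no earlier result attains the oracle's real-time risk when both the mark distribution and its dependence on the state are unspecified. Second, for Poisson attempts and smooth trajectories near a monotone trend, we find an all-or-nothing threshold. The full gain is attainable when the dependence on the state is smoother than the trajectory, and no gain can be guaranteed when it is rougher. Third, for a nearly constant scalar trajectory and weak Gaussian marks, we find the corresponding threshold in the number of marks.

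Section 2 describes the records and the questions. Section 3 defines the model and the estimator, and Section 4 states the results. Section 5 returns to the JM-DFM, and Section 6 discusses limitations. All proofs appear in the Supplementary Material that follows.

## 2 Data Structure and Scientific Questions

### 2.1 Hotline Records with Unstructured Marks

In the records studied by Zhang and Ouyang (2026), 14,676 of 68,371 attempts were assessed. We consider the same layers of observation. Each attempt leaves a time and an indicator of assessment. Each assessed call also leaves a categorical label and a mark. The label may cross-classify issue type with crisis severity. The mark may be a vector of caller characteristics, an embedding, a transcript or a recording. We call the times, indicators and labels the *events*.

### 2.2 Scientific Questions and Target Estimand

The estimand is the vector of label probabilities at the time of each attempt. Under ignorable assessment, it also gives the issue and risk composition of the attempts that go unassessed.

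**Q1.** *Real-time use of marks.* Can an estimator without a mark model be as accurate as the best estimator that knows the true one?

**Q2.** *Protection.* Can it remain safe when the marks do not follow the latent state?

**Q3.** *Limits.* When does ignorance of the mark law destroy the value of informative marks?

## 3 Model and Estimator

### 3.1 Model Setup

Let $\mathcal K\subset\mathbb R^r$ be compact and convex with nonempty interior, and let the mark space $\mathcal W$ be standard Borel. Attempt $i$ has an observed descriptor $s_i$, which contains its time and any operational variables. It has a hidden state $Z_i\in\mathcal K$, a hidden probability vector $q_i$ on $\{1,\dots,J\}$, and an observed assessment indicator $R_i$. If $R_i=1$, we also observe a label $J_i$ and a mark $W_i\in\mathcal W$.

A *scenario* $S$ generates $(s_i,Z_i,q_i)$, $R_i$ and $J_i$ in this order, one attempt after another, and stops after finitely many attempts. It may use hidden randomness and anything it has generated earlier, but not the marks. Its only other restriction is ignorability: when $R_i=1$,
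$$
\Pr(J_i=j\mid\text{everything generated before }J_i)=q_{ij}. \tag{1}
$$
The state may thus be deterministic or random, smooth or discontinuous. Attempts may be self-exciting, and assessment may be decided by a queue whose service times depend on earlier labels.

A *mark law* is a probability kernel $F(\cdot\mid j,z)$. Under $(S,F)$, the mark $W_i$ has conditional distribution $F(\cdot\mid J_i,Z_i)$ given everything before it. To cover misspecification, we also allow a general *mark mechanism* $G$, under which these conditional distributions are arbitrary.

### 3.2 Risk and Benchmarks

A *real-time estimator* computes a probability vector $\widehat q_i$ from $s_i$ and the records of earlier attempts. Its risk is
$$
\operatorname{Risk}(\widehat q;S,G)=E\sum_iR_i\,|\widehat q_i-q_i|_{M_i}^2,\qquad |v|_M^2=v^\top Mv. \tag{2}
$$
The weights $M_i$ are known functions of $s_i$ and earlier events, with $0\preceq M_i\preceq\bar MI$ and $\bar M\ge1$. For example, suppose attempt $i$ is assessed with a known conditional probability $\pi_i$ bounded away from zero. Then $M_i=\pi_i^{-1}(1-\pi_i)I$ makes (2) the expected total squared error over the *unassessed* attempts.

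Fix a class $\mathcal S$ of scenarios, each with $E\sum_iR_i\le n$, where $n\ge1$. An oracle that knows $F$ has minimax risks
$$
\mathcal R(F)=\inf_{\widehat q}\sup_{S\in\mathcal S}\operatorname{Risk}(\widehat q;S,F),\qquad
\mathcal T(F)=\inf_{\widehat Z}\sup_{S\in\mathcal S}E_{S,F}\sum_iR_i|\widehat Z_i-Z_i|^2 .
$$
Both infima are over real-time estimators, and $\widehat Z_i\in\mathcal K$. If $\mathcal S$ contains one scenario with a random state, these are the risks of the exact Bayes filters. Let $\mathcal R_E$ be the minimax value of (2) among estimators that use only the events. The oracle's gain from the marks is $\mathcal R_E-\mathcal R(F)$.

**Condition 1 (Labels determine the state).** There are a known continuous map $q$ and a constant $C_0$ such that $q_i=q(Z_i)$, $|z-z'|\le C_0|q(z)-q(z')|$ on $\mathcal K$, and $M_i\succeq I/C_0$.

Under Condition 1, a minimizer $\widehat Z_i$ of $|q(z)-\widehat q_i|$ satisfies $|\widehat Z_i-Z_i|\le2C_0|\widehat q_i-q_i|$. Rates for the label probabilities therefore transfer to the state, and
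$$
\mathcal T(F)\le4C_0^3\,\mathcal R(F). \tag{3}
$$

### 3.3 Finite Summaries of a Mark

For $\beta>0$, the Hölder norm $\|\cdot\|_\beta$ is the largest of the sup norms of the partial derivatives of order less than $\beta$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of order $\lceil\beta\rceil-1$. For a vector function we take the maximum over coordinates. Fix $\beta\ge1$.

A *summary* $a$ specifies, for each label $j$, a finite measurable partition of $\mathcal W$. Write $a(j,w)$ for the cell containing $w$, $p_F(l\mid j,z)$ for the probability of cell $l$, and $F(\cdot\mid j,z,l)$ for the mark law conditioned on that cell. For $0<\varepsilon\le1\le B$, call $a$ *$(\varepsilon,B)$-adequate* for $F$ if, for all $j,l,z,z'$,
$$
\begin{gathered}
p_F(l\mid j,z)\ge1/B,\qquad \|p_F(l\mid j,\cdot)\|_\beta\le B,\\
\sum_lp_F(l\mid j,z)\operatorname{KL}\{F(\cdot\mid j,z,l)\,\|\,F(\cdot\mid j,z',l)\}\le\varepsilon|z-z'|^2 .
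\end{gathered} \tag{4}
$$
The last line says that the detail within a cell carries little information about the state. That detail can still be arbitrarily complicated.

A *dictionary* is a countable set $\mathcal D$ of summaries with description lengths satisfying $\sum_{a\in\mathcal D}e^{-\operatorname{len}(a)}\le1$. The *universal dictionary* $\mathcal D_0$ consists of all summaries whose cells belong to a fixed countable algebra generating the $\sigma$-field of $\mathcal W$, with any finite lengths satisfying this inequality.

### 3.4 Estimation by Imputation and Reweighting

A *patch* at resolution $H\in\mathbb N$ is a nonempty family of closed cubes of the grid $H^{-1}\mathbb Z^r$, each meeting $\mathcal K$, whose union is connected. Let $\mathcal N_S(H)$ be the least number of cubes in a nonrandom patch that contains every $Z_i$ almost surely under $S$. Always $\mathcal N_S(H)\le CH^r$. For a deterministic Lipschitz trajectory on a bounded interval, $\mathcal N_S(H)\le CH$.

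*Step 1: Candidates.* Take $a\in\mathcal D$, positive integers $u,B,H$, and a patch of $\nu$ cubes. Lemma S1 splits the mark laws for which $a$ is $(1/u,B)$-adequate into finitely many groups. Laws in one group have nearly equal cell probabilities on the patch, although they may be mutually singular. A candidate $c$ consists of these choices and one nonempty group.

Choose a law $F_c$ at which $\mathcal R+8\bar M\mathcal T/u$ is within $1$ of its infimum over the group. Choose real-time estimators $q^c$ and $Z^c$ whose worst-case risks under $F_c$ are within $1$ of $\mathcal R(F_c)$ and within $1/(8\bar M)$ of $\mathcal T(F_c)$, respectively.

Divide the prior mass $e^{-\operatorname{len}(a)}2^{-1-u-B-\nu}/\{H(H+1)\}$ equally among the candidates that share $(a,u,B,H,\nu)$. The remaining mass is at least $1/2$. Give it to one further candidate, which runs an events-only estimator with worst-case risk at most $\mathcal R_E+1$.

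*Step 2: Imputation.* Candidate $c$ runs $q^c$ and $Z^c$ on the true events, with each $W_i$ replaced by an imputed mark $\widetilde W_i$. Put $\eta=1/(2urB^4)$. After assessed call $i$, keep the observed cell $a(J_i,W_i)$ with probability $1-\eta$, and otherwise redraw it from $p_{F_c}(\cdot\mid J_i,Z_i^c)$. Call the resulting cell $\tilde l$, and draw $\widetilde W_i$ from $F_c(\cdot\mid J_i,Z_i^c,\tilde l)$.

*Step 3: Reweighting.* Let $X_i$ be the indicator vector of $J_i$, and let $\Lambda_i=\sum_{k\le i}R_k|X_k-q_k^c|_{M_k}^2$. Write $E^\circ$ for expectation over the candidate and its imputations, with the data held fixed. Our estimator is
$$
\widehat q_i=\frac{E^\circ[q_i^c\exp\{-\Lambda_{i-1}/(4\bar M)\}]}{E^\circ[\exp\{-\Lambda_{i-1}/(4\bar M)\}]}. \tag{5}
$$
It depends on $\mathcal S$, $\mathcal D$ and $\beta$, but not on the true mark law.

## 4 Theoretical Results

### 4.1 Attaining the Oracle's Risk

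**Theorem 1 (Oracle inequality).** Let $\mathcal S$ be any class of scenarios with $E\sum_iR_i\le n$. For every $S\in\mathcal S$ and every mark mechanism $G$, the estimator (5) has the following properties.

(i) $\operatorname{Risk}(\widehat q;S,G)\le\mathcal R_E+4\bar M$.

(ii) For every mark law $F$, every $a\in\mathcal D$ that is $(\varepsilon,B)$-adequate for $F$, and every $H\in\mathbb N$,
$$
\begin{aligned}
\operatorname{Risk}(\widehat q;S,G)\le{}&\mathcal R(F)+16\bar M\varepsilon\,\mathcal T(F)+4\bar M\operatorname{len}(a)\\
&+C(B/\varepsilon)^{18}\{nH^{-2\beta}+\mathcal N_S(H)+\log H+\operatorname{Mis}\}.
\end{aligned} \tag{6}
$$
Here $C$ depends only on $J$, $\mathcal K$, $\beta$ and $\bar M$. The misspecification term is
$$
\operatorname{Mis}=E\sum_iR_i|\gamma_i-p_F(\cdot\mid J_i,Z_i)|^2,
$$
where $\gamma_i$ is the conditional distribution of $a(J_i,W_i)$ under $G$ given everything before $W_i$. It vanishes when the marks follow $F$.

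Part (i) answers Q2. In part (ii), the oracle's risk has coefficient one, and no term pays for learning the distribution within cells. The next two assumptions ensure that adequate summaries exist.

**Assumption 1.** For each $j$, $F(\cdot\mid j,z)$ has a positive density $f_j(w\mid z)$ with respect to a $\sigma$-finite measure $\mu_j$, and this density is continuously differentiable in $z\in\mathcal K$. With $\bar f_j=\sup_zf_j(\cdot\mid z)$ and $b_j=\sup_z|\nabla_z\log f_j(\cdot\mid z)|$,
$$
\int(1+b_j^2)\bar f_j\,d\mu_j<\infty .
$$

Assumption 1 is a dominated form of finite Fisher information. It requires no smoothness in $w$, no bound on the dimension of the mark and no independence among its components. The measures $\mu_j$ are unknown.

**Assumption 2.** For every $j$ and every measurable $A\subset\mathcal W$, $\|F(A\mid j,\cdot)\|_\beta<\infty$.

Assumption 2 concerns only the response of the marks to the state, which we call the *link*. For $\beta=1$ it follows from Assumption 1.

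**Proposition 1 (Adequate summaries).** Under Assumptions 1 and 2, for every $\varepsilon\in(0,1]$ there are $a\in\mathcal D_0$ and $B<\infty$ such that $a$ is $(\varepsilon,B)$-adequate for $F$.

From now on, (5) uses $\mathcal D_0$.

**Corollary 1 (Oracle risk without a mark model).** Suppose Condition 1 and Assumptions 1 and 2 hold. Suppose also that $\mathcal N_S(H)\le C_1H^d$ for all $S\in\mathcal S$ and all $H$, where $d>0$. Then, for every $\varepsilon>0$,
$$
\sup_{S\in\mathcal S}\operatorname{Risk}(\widehat q;S,F)\le(1+\varepsilon)\mathcal R(F)+C_{F,\varepsilon}\,n^{d/(2\beta+d)}. \tag{7}
$$
The constant does not depend on $n$, and depends on $\mathcal S$ only through $C_0$, $C_1$ and $d$.

Corollary 1 answers Q1. One can always take $d=r$, and can take $d=1$ for uniformly Lipschitz deterministic trajectories on a fixed interval. The ratio of our worst-case risk to the oracle's tends to one whenever the oracle's risk grows faster than $n^{d/(2\beta+d)}$. The oracle's risk need not be known, even in order of magnitude.

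By Lemma S2, the estimators for countably many pairs $(\mathcal S,\beta)$ can be combined at an extra cost of $4\bar M\log\{k(k+1)\}$ for the $k$th pair. Suppose then that Condition 1 and Assumption 1 hold and that the link is infinitely differentiable. A single estimator asymptotically attains the oracle's risk as soon as that risk grows at least as fast as a positive power of $n$, whatever the given class of dynamics.

### 4.2 An All-or-Nothing Threshold in Smoothness

To show the limits of Corollary 1, we use the infill setting of Zhang and Ouyang (2026).

**Assumption 3.** The state is $Z_i=Z(s_i)$ for a deterministic path $Z:[0,\tau]\to\mathcal K$. Attempt times $s_i$ form a Poisson process with intensity $n\lambda\{t,Z(t)\}$. The function $\lambda\le1/\tau$ is known, bounded away from zero and uniformly Lipschitz in the state. Attempts are assessed independently with a known probability $\pi(t)$ bounded away from zero. Condition 1 holds with $M_i=M(s_i)$ and with a Lipschitz map $q$ whose entries are positive.

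A scenario is now a path. Fix a path $Z_0$ in the interior of $\mathcal K$ with $\|Z_0\|_\beta<\infty$. For $m,L>0$, let
$$
\mathcal Z(m,L,\delta)=\{Z_0+\xi:\|\xi\|_m\le L,\ \sup_t|\xi(t)|\le\delta\},\qquad K_n=n^{1/(2m+1)},
$$
where $\delta>0$ is small enough that these paths stay in $\mathcal K$. To represent uncertainty about the link, fix any $\rho\in(0,1/(2r)]$ and put
$$
\mathfrak F(F)=\{F^\varphi:\ \varphi:\mathcal K\to\mathcal K,\ \|\varphi-\mathrm{id}\|_\beta\le\rho\},\qquad F^\varphi(\cdot\mid j,z)=F\{\cdot\mid j,\varphi(z)\}.
$$
Each such $\varphi$ changes distances by a factor between $1/2$ and $3/2$. The following facts use standard methods, and show that the two benchmarks can be far apart.

**Proposition 2 (Size of the benchmarks).** Let Assumption 3 hold with the class $\mathcal Z(m,L,\delta)$, where $\delta\ge\delta_0K_n^{-m}$ for a fixed $\delta_0>0$.

(i) If $F$ satisfies Assumption 1, then $cK_n\le\mathcal R(F')\le\mathcal R_E\le CK_n$ for all $F'\in\mathfrak F(F)$ and all large $n$, where $c>0$.

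(ii) If $F(\cdot\mid j,z)=N(z,\sigma^2I_r)$, then, with $C$ not depending on $\sigma$,
$$
\limsup_{n\to\infty}\sup_{F'\in\mathfrak F(F)}\mathcal R(F')/\mathcal R_E\le C\sigma^{4m/(2m+1)}.
$$

**Theorem 2 (All or nothing).** Let Assumptions 1–3 hold with $\beta>1$. Fix $m\ge1$, $L$ and $\delta$, and suppose that the first coordinate of $Z_0$ has a positive derivative on $[0,\tau]$.

(i) If $\beta>m$, then for the class $\mathcal Z(m,L,\delta)$ the estimator (5) satisfies
$$
\sup_{F'\in\mathfrak F(F)}\frac{\sup_Z\operatorname{Risk}(\widehat q;Z,F')}{\mathcal R(F')}\longrightarrow1 .
$$

(ii) There is $\eta_0>0$, not depending on $F$ or $n$, such that for every class of paths contained in $\{\|Z-Z_0\|_\beta\le\eta_0\}$ and every $n$,
$$
\inf_{\widehat q}\ \sup_{F'\in\mathfrak F(F)}\ \sup_Z\operatorname{Risk}(\widehat q;Z,F')=\mathcal R_E .
$$
This applies to $\mathcal Z(m,L,\delta)$ if $\beta<m$ and $\delta$ is small enough, or if $\beta=m$ and $L$ is small enough.

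(iii) Let $\beta=m$, let $L$ be small enough, and let $F$ be Gaussian as in Proposition 2 with $\sigma$ small enough. There is $c>0$ such that, for all large $n$, every real-time estimator satisfies
$$
\sup_Z\operatorname{Risk}(\widehat q;Z,F')\ge2\mathcal R(F')+c\,n^{1/(2\beta+1)}\quad\text{for some }F'\in\mathfrak F(F).
$$

Parts (i) and (ii) answer Q3 in terms of smoothness. The constant in (7) is uniform over $\mathfrak F(F)$, so part (iii) shows that the order of its remainder is optimal when $d=1$.

The proof of (ii) also addresses identifiability. Every path near $Z_0$ in the $\beta$-norm produces the same conditional distribution of the marks under some law in $\mathfrak F(F)$. Identification among these paths must therefore come from the events. When $\beta>m$, the events resolve this ambiguity at negligible cost, and the marks can be used in full on the finer fluctuations.

The positive result has a retrospective version. For an estimate $\widehat q(t)$ computed from all the records, use the loss
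$$
\int_0^\tau|\widehat q(t)-q\{Z(t)\}|_{M(t)}^2\,\pi(t)\lambda\{t,Z(t)\}\,dt, \tag{8}
$$
and let $\mathcal R_n^{\mathrm{ret}}(F)$ be the minimax risk when $F$ is known.

**Corollary 2 (Retrospective estimation).** Under the conditions of Theorem 2(i), for each $\epsilon\in(0,1)$ there is an estimator not depending on $F$ whose worst-case risk under (8) is at most $\{1+o(1)\}\mathcal R^{\mathrm{ret}}_{(1-\epsilon)n}(F)$.

Thus knowledge of the mark law is worth less than any fixed fraction of the sample.

### 4.3 A Threshold in the Number of Marks

The bound (6) also charges for describing a useful summary. We show that such a charge is unavoidable even in a parametric model.

**Theorem 3 (Many weak marks).** Let Assumption 3 hold with $r=1$, $Z_0\equiv0$ and the class $\mathcal Z(m,L,\delta_0K_n^{-m})$, where $m,L,\delta_0>0$ are fixed. Fix $\sigma>0$, and let the marks have law $F_\theta=N(\theta z/\sqrt P,\sigma^2I_P)$, with $\theta\in\{-1,1\}^P$ unknown. Put $V_n=\inf_{\widehat q}\sup_{\theta,Z}\operatorname{Risk}(\widehat q;Z,F_\theta)$ and $F=N(z,\sigma^2)$. Then $\mathcal R(F_\theta)=\mathcal R(F)$ for all $P$ and $\theta$, and
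$$
\frac{V_n}{\mathcal R(F)}\to1\quad\text{if }P/K_n\to0,\qquad\qquad
\frac{V_n}{\mathcal R_E}\to1\quad\text{if }P/K_n\to\infty .
$$

Partitions of $\theta^\top W/\sqrt P$ give adequate summaries with $B$ independent of $P$ and description length $P\log2+O(1)$. The order $K_n$ at which the term $\operatorname{len}(a)$ begins to matter in (6) is therefore the correct one.

## 5 Implications for the JM-DFM

Hold the demand and issue parameters of the JM-DFM fixed, and suppose that its stacked, centered issue loadings have full column rank. With the known weights of Section 3.2 bounded above and below, it satisfies Condition 1. Its Bernoulli, Gaussian, ordinal and multinomial marks satisfy Assumptions 1 and 2 for every $\beta$. Unknown issue loadings can be accommodated by taking the vector of issue log-odds as the state. The division into long-term and within-day components is one choice of $\mathcal S$.

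Corollary 1 therefore applies. Whenever the oracle's cumulative risk grows at least as a power of $n$, the first-order gain from marks requires no knowledge of their families or loadings. It also survives dependence among the marks of a call and their replacement by any transcript or recording that satisfies the two assumptions. Zhang and Ouyang (2026, Proposition 2) protect against local misspecification with a weight that depends on the unknown bias. Theorem 1(i) gives protection in worst-case risk against arbitrary misspecification, with no such input.

Theorem 2(ii) adds a caution. For $1<\beta\le3$, it applies to small cubic-spline perturbations, with fixed knots, of a path with a monotone trend. In such a fixed-dimensional model, no gain from marks can be guaranteed once the link is left flexible. The model-free gain comes from fluctuations too fine for the link to imitate. We have not reanalyzed the confidential hotline records.

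## 6 Discussion

Under the stated conditions, unstructured marks can be used in real time at the accuracy of an oracle that knows their distribution. The estimator needs to learn only a finite summary of the mark and the response of that summary along the visited states. Theorems 2 and 3 show that either task, when harder than tracking the trajectory itself, can remove the entire benefit.

Several limitations remain. The estimator averages over countably many near-minimax procedures, so it establishes what is attainable and does not provide a practical algorithm. The constant in (7) depends on the mark law and may be very large. The guarantees concern cumulative or integrated error, and do not give pointwise confidence bands. Finally, we retain ignorability and exclude feedback from the marks to later events beyond what the labels carry. An efficient implementation with learned summaries is the most useful next step.

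## Supplementary Material

Constants $c$ and $C$ may change from line to line. Where $c$ denotes a candidate, this is clear from the context.

### S1 Proof of Proposition 1

Fix $j$, drop it from the notation, and put $\ell(w,z)=\log f(w\mid z)$. The functions $\nabla\ell(w,\cdot)$ lie in the separable space $C(\mathcal K;\mathbb R^r)$. Choose $w_1,w_2,\dots$ whose gradients are dense among them. Put $\ell_0=0$ and $\ell_k=\ell(w_k,\cdot)$ for $k\ge1$, and define
$$
d_k(w)=\sup_z|\nabla\ell(w,z)-\nabla\ell_k(z)|,\qquad
U_k=d_k^2\,\bar f\,\min\{e^{\max\ell_k-\min\ell_k},\ e^{d_k\operatorname{diam}\mathcal K}\}.
$$
Each $U_k$ is integrable by Assumption 1, and $U_0=b^2\bar f$.

For $z,z'\in\mathcal K$, let $x(w)=\ell(w,z')-\ell(w,z)-\ell_k(z')+\ell_k(z)$. Then $|x|\le d_k|z-z'|$ and $f(w\mid z)e^{x}=f(w\mid z')e^{\ell_k(z)-\ell_k(z')}$. For a set $A$ of positive measure,
$$
\operatorname{KL}\{F(\cdot\mid z,A)\|F(\cdot\mid z',A)\}=\log E_z(e^x\mid A)-E_z(x\mid A)\le E_z(e^x-1-x\mid A).
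$$
Since $e^x-1-x\le x^2\max(1,e^x)$, for every $k$ we obtain
$$
F(A\mid z)\operatorname{KL}\{F(\cdot\mid z,A)\|F(\cdot\mid z',A)\}\le|z-z'|^2\int_AU_k\,d\mu. \tag{S1}
$$

Let $0<\kappa\le1$. For $1\le k\le k_0$, let $A_k$ contain those $w$ for which $k$ is the first positive index with $d_k(w)\le\kappa$. Let $A_0$ be the remainder. It decreases to the empty set as $k_0\to\infty$, so we can choose $k_0$ with $\int_{A_0}U_0\,d\mu\le\kappa$. Then
$$
\sum_{k=0}^{k_0}\int_{A_k}U_k\,d\mu\le\kappa+\kappa^2e^{\operatorname{diam}\mathcal K}\int\bar f\,d\mu,
$$
which is at most $\varepsilon/2$ for small $\kappa$.

The generating algebra is dense for the finite measure $(\sum_{k\le k_0}U_k)\,d\mu$. We may therefore replace $(A_k)$ by a partition from that algebra for which the sum is at most $\varepsilon$. Merge any null cells into a cell of positive measure. By (S1), the last line of (4) holds. The cell probabilities are positive and continuous on $\mathcal K$, and have finite $\beta$-norms by Assumption 2. The rest of (4) thus holds for some $B$. ∎

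Taking $A=\mathcal W$ and $k=0$ in (S1) also gives
$$
\operatorname{KL}\{F(\cdot\mid j,z)\|F(\cdot\mid j,z')\}\le C_F|z-z'|^2. \tag{S2}
$$

### S2 Three Lemmas

The first lemma is the Kolmogorov–Tikhomirov entropy argument (van der Vaart and Wellner, 1996, Theorem 2.7.1), restricted to a patch.

**Lemma S1.** There are at most $\exp\{C(\nu+\log H)\}$ patches of $\nu$ cubes. For each patch, the laws for which $a$ is $(1/u,B)$-adequate split into at most $\exp\{CB^2(\nu+\log H)\}$ groups. Any $F,F'$ in one group satisfy
$$
|p_F(\cdot\mid j,z)-p_{F'}(\cdot\mid j,z)|^2\le CB^3H^{-2\beta}
$$
for all $j$ and all $z\in\mathcal K$ in the patch. Here $C$ depends only on $J$, $\mathcal K$ and $\beta$.

*Proof.* Call two cubes adjacent if they intersect. A patch is determined by a root cube, with at most $CH^r$ choices, and a walk of at most $2\nu$ steps around a spanning tree. Each step has at most $3^r$ choices. This gives the first claim.

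Choose a point $z_*\in\mathcal K$ in each cube. There are at most $JB$ functions $p=p_F(l\mid j,\cdot)$. For each of them, record the integers $\lfloor H^{\beta-|\alpha|}\partial^\alpha p(z_*)\rfloor$ for $|\alpha|<\beta$, and group the laws by their records. By Taylor's formula on the convex set $\mathcal K$, two functions with the same record differ by at most $CBH^{-\beta}$ on the patch. Summing squares over at most $B$ cells gives the displayed bound.

At the root, each integer has at most $CBH^\beta$ possible values. By Taylor's formula again, the record at one cube determines $\partial^\alpha p$ at an adjacent cube to within $CBH^{|\alpha|-\beta}$. Each integer there has at most $CB$ possible values. Multiplying along the spanning tree bounds the number of groups. ∎

The second lemma is the usual bound for exponential weights (Kivinen and Warmuth, 1999; Catoni, 2004), applied to sequentially generated auxiliary variables. Suppose a candidate $c$ is drawn from a prior $\mathsf P_0$ on a countable set. After each assessed call, a variable $\omega_i$ is drawn from a kernel $\mathsf P_i$ that depends on $c$, the earlier $\omega$'s and the data through attempt $i$. Let $q_i^c$ be a probability vector computed from $c$, the earlier $\omega$'s and the data available to a real-time estimator. Define $\widehat q$ by (5).

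**Lemma S2.** Fix $(S,G)$ and $c$. Let $\mathsf Q_i$ be any other kernels for $\omega_i$, which may also depend on the hidden variables generated through attempt $i$. Write $E_{\mathsf Q}$ for expectation when the $\omega_i$ are drawn from them. Then
$$
\operatorname{Risk}(\widehat q;S,G)\le E_{\mathsf Q}\sum_iR_i|q_i^c-q_i|^2_{M_i}
+4\bar M\Big\{\log\frac1{\mathsf P_0(c)}+E_{\mathsf Q}\sum_iR_i\operatorname{KL}(\mathsf Q_i\|\mathsf P_i)\Big\}.
$$

*Proof.* Put $y=v-X_i$ and $M=M_i$. The Hessian of $v\mapsto\exp\{-|X_i-v|^2_M/(4\bar M)\}$ is a positive multiple of $Myy^\top M-2\bar MM$. On the simplex, $y^\top My\le2\bar M$, so the function is concave. By Jensen's inequality,
$$
\exp\{-R_i|X_i-\widehat q_i|_{M_i}^2/(4\bar M)\}\ge\frac{E^\circ e^{-\Lambda_i/(4\bar M)}}{E^\circ e^{-\Lambda_{i-1}/(4\bar M)}}.
$$
Hold the data and the hidden variables fixed, and let $N$ be the number of attempts. Let $\mathsf P$ and $\mathsf Q$ be the two laws of the candidate and the $\omega$'s, where $\mathsf Q$ fixes the candidate at $c$. Multiplying over $i$ and using the Gibbs variational inequality gives
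$$
\sum_iR_i|X_i-\widehat q_i|^2_{M_i}\le-4\bar M\log E^\circ e^{-\Lambda_N/(4\bar M)}
\le\int\Lambda_N\,d\mathsf Q+4\bar M\operatorname{KL}(\mathsf Q\|\mathsf P).
$$
Expand the divergence by the chain rule, subtract $\sum_iR_i|X_i-q_i|^2_{M_i}$, and take expectations.

The kernels $\mathsf Q_i$ do not look ahead, and the $\omega$'s do not influence the data. Hence (1) remains true when the earlier $\omega$'s are added to the conditioning. For $v=\widehat q_i$ or $v=q_i^c$, the conditional mean of $|X_i-v|_{M_i}^2-|X_i-q_i|_{M_i}^2$ is therefore $|v-q_i|_{M_i}^2$. ∎

The third lemma is the central step. It shows that the imputation can be changed, at small cost, into an exact draw from the candidate's law at the *true* state.

**Lemma S3.** Let $a$ be $(1/u,B)$-adequate for $F_c$. Fix a label, which we suppress, and states $z,\zeta\in\mathcal K$. Let the observed cell $l$ have any distribution $\gamma$. Let $\mathsf P^l$ be the law of $\omega=(\text{redraw indicator},\tilde l,\widetilde W)$ in Step 2 when $Z_i^c=\zeta$. There are laws $\mathsf Q^l$ such that $\widetilde W\sim F_c(\cdot\mid z)$ under $\sum_l\gamma_l\mathsf Q^l$, and
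$$
\sum_l\gamma_l\operatorname{KL}(\mathsf Q^l\|\mathsf P^l)\le\frac2u|z-\zeta|^2+2(B/\eta)^3|\gamma-p_{F_c}(\cdot\mid z)|^2 .
$$

*Proof.* Write $p_z=p_{F_c}(\cdot\mid z)$ and $e=p_z-\gamma$. By (4), $|p_z-p_\zeta|^2\le rB^3|z-\zeta|^2$. We first arrange that $\tilde l\sim p_z$.

Suppose $|e|\le\eta/B$. Then $v=p_z+(1-\eta)e/\eta$ is a probability vector. Under $\mathsf Q^l$, keep $l$ with probability $1-\eta$, and otherwise redraw it from $v$. The law of $\tilde l$ is $(1-\eta)\gamma+\eta v=p_z$. Bounding the divergence by the $\chi^2$ divergence, this stage costs
$$
\eta\operatorname{KL}(v\|p_\zeta)\le\eta B|v-p_\zeta|^2\le2\eta rB^4|z-\zeta|^2+\frac{2B}\eta|e|^2=\frac1u|z-\zeta|^2+\frac{2B}\eta|e|^2 .
$$

Suppose instead $|e|>\eta/B$. Under $\mathsf Q^l$, always redraw the cell from $p_z$. This costs
$$
\log(1/\eta)+\operatorname{KL}(p_z\|p_\zeta)\le\log(B/\eta)\le(B/\eta)^3|e|^2 .
$$

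In both cases, finish by drawing $\widetilde W$ from $F_c(\cdot\mid z,\tilde l)$ in place of $F_c(\cdot\mid\zeta,\tilde l)$. Then $\widetilde W\sim F_c(\cdot\mid z)$. Because $\tilde l\sim p_z$, the last line of (4) bounds the expected cost of this stage by $|z-\zeta|^2/u$. ∎

### S3 Proofs of Theorem 1 and Corollary 1

For (i), apply Lemma S2 to the events-only candidate. The risk is at most $\mathcal R_E+1+4\bar M\log2\le\mathcal R_E+4\bar M$.

For (ii), put $u=\lfloor1/\varepsilon\rfloor$, so that $\varepsilon\le1/u\le2\varepsilon$, and round $B$ up to an integer. Take a patch of $\mathcal N_S(H)$ cubes that contains the states almost surely. Let $c$ be the candidate with these parameters whose group contains $F$. By Lemma S1 and the choice of prior,
$$
\log\{1/\mathsf P_0(c)\}\le\operatorname{len}(a)+C(u+B^2)\{\mathcal N_S(H)+\log H\}. \tag{S3}
$$

At assessed call $i$, take $\mathsf Q_i$ from Lemma S3 with $z=Z_i$, $\zeta=Z_i^c$ and $\gamma=\gamma_i$. Given everything before $W_i$, including earlier imputations, $\widetilde W_i$ then has distribution $F_c(\cdot\mid J_i,Z_i)$. The scenario uses neither true nor imputed marks. Consequently, under $\mathsf Q$, the scenario's variables and the imputed marks have exactly the joint law $(S,F_c)$. The choice of $q^c$ and $Z^c$ gives
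$$
E_{\mathsf Q}\sum_iR_i|q_i^c-q_i|^2_{M_i}\le\mathcal R(F_c)+1,\qquad
E_{\mathsf Q}\sum_iR_i|Z_i^c-Z_i|^2\le\mathcal T(F_c)+\frac1{8\bar M}.
$$
Since $F$ and $F_c$ belong to the same group, Lemma S1 gives
$$
E\sum_iR_i|\gamma_i-p_{F_c}(\cdot\mid J_i,Z_i)|^2\le2\operatorname{Mis}+CB^3nH^{-2\beta}.
$$
Now combine Lemmas S2 and S3, using $B/\eta=2urB^5$:
$$
\operatorname{Risk}(\widehat q;S,G)\le\mathcal R(F_c)+\frac{8\bar M}u\mathcal T(F_c)+2+4\bar M\log\frac1{\mathsf P_0(c)}
+Cu^3B^{18}(\operatorname{Mis}+nH^{-2\beta}).
$$
By the choice of $F_c$, the first two terms total at most $\mathcal R(F)+16\bar M\varepsilon\mathcal T(F)+1$. Together with (S3) and $\mathcal N_S(H)\ge1$, this proves (6). ∎

For Corollary 1, apply Proposition 1 with accuracy $\min\{1,\varepsilon/(64\bar MC_0^3)\}$. Then use (3) and (6) with $\operatorname{Mis}=0$ and $H=\lceil n^{1/(2\beta+d)}\rceil$. ∎

### S4 Proof of Proposition 2

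For small $x>0$, the class has an $x$-net $\Gamma_x$ in the sup norm, consisting of its own members, with $\log|\Gamma_x|\le Cx^{-1/m}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

*Part (i).* Apply Lemma S2, without auxiliary variables, to the predictions $q\{Z'(s_i)\}$ for $Z'\in\Gamma_x$ with a uniform prior. This gives $\mathcal R_E\le C(nx^2+x^{-1/m})$, which is $O(K_n)$ for $x=K_n^{-m}$. The argument does not depend on the order in which attempts are processed. Clearly $\mathcal R(F')\le\mathcal R_E$.

For the lower bound, let $\widehat q(t)$ be the estimate that a real-time estimator would issue for an attempt at time $t$. By the compensation formula for Poisson processes, its risk is $n$ times the expectation of (8). It thus suffices to prove
$$
\mathcal R_n^{\mathrm{ret}}(F')\ge cK_n/n. \tag{S4}
$$
Divide $[0,\tau]$ into $K=\lceil K_n\rceil$ equal intervals. On each, either add or omit a rescaled smooth bump of height $c_1K^{-m}$ in the first coordinate of $Z_0$. For small $c_1$, all $2^K$ paths belong to the class. By Assumption 3 and (S2), changing one bump changes the law of the data by a divergence of at most $CnK^{-2m-1}\le C'$, uniformly in $F'$.

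Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then states that every rule misclassifies at least $Ke^{-C'}/4$ bumps in expectation under one of these paths. On each interval, the two possible functions $q\{Z(t)\}$ have squared $L^2$ distance at least $cK^{-2m-1}$. Classifying by the nearer one shows that the worst-case risk under (8) is at least $cK^{-2m}$, which proves (S4).

*Part (ii).* Let $F'=F^\varphi$ be known. Following Yang and Barron (1999), let $\widehat f_i$ be the predictive density of $W_i$ obtained from the uniform prior on $\Gamma_x$ and the Gaussian likelihood of the earlier marks. Conditionally on the events, the mixture density is at least $|\Gamma_x|^{-1}$ times the density of the nearest net point. The chain rule gives
$$
E\sum_iR_i\operatorname{KL}\{F'(\cdot\mid Z_i)\|\widehat f_i\}\le\log|\Gamma_x|+Cnx^2/\sigma^2\le C(n/\sigma^2)^{1/(2m+1)}
$$
for $x=(\sigma^2/n)^{m/(2m+1)}$.

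Fix $D>0$ and put $y=DK_n^{-m}$. For each $Z'\in\Gamma_y$, define a candidate as follows. Among points of $\mathcal K$ within $y$ of $Z'(s_i)$, choose $\widehat z_i$ so that $F'(\cdot\mid\widehat z_i)$ is closest to $\widehat f_i$ in Hellinger distance, and predict $q(\widehat z_i)$.

Suppose $Z'$ is within $y$ of the true path. By the triangle inequality, the squared Hellinger distance between $F'(\cdot\mid\widehat z_i)$ and $F'(\cdot\mid Z_i)$ is at most $4\operatorname{KL}\{F'(\cdot\mid Z_i)\|\widehat f_i\}$. That squared distance equals $2-2\exp\{-|\varphi(\widehat z_i)-\varphi(Z_i)|^2/(8\sigma^2)\}$, which is at least $c|\widehat z_i-Z_i|^2/\sigma^2$ once $y\le\sigma$. This candidate therefore has risk at most $C\sigma^{4m/(2m+1)}K_n$.

Combining the candidates by Lemma S2 adds at most $CD^{-1/m}K_n$. Part (i), applied to uninformative marks, gives $\mathcal R_E\ge cK_n$ with $c$ independent of $\sigma$. Divide by $\mathcal R_E$, let $n\to\infty$, and then let $D\to\infty$. ∎

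### S5 Proofs of Theorem 2 and Corollary 2

*Part (i).* Suppose $a$ is $(\varepsilon,B)$-adequate for $F$, with $\varepsilon\le4/9$. Then it is $(9\varepsilon/4,B')$-adequate for every $F^\varphi\in\mathfrak F(F)$, with $B'$ independent of $\varphi$. Indeed, $\varphi$ is $3/2$-Lipschitz, and compositions of functions with bounded $\beta$-norms have bounded $\beta$-norm when $\beta\ge1$. Hence (7) holds uniformly over $\mathfrak F(F)$.

The paths are uniformly Lipschitz, so $d=1$. The remainder is $O(n^{1/(2\beta+1)})=o(K_n)$, whereas $\mathcal R(F')\ge cK_n$ by Proposition 2. Since $\varepsilon$ is arbitrary and the ratio is at least one, the claim follows.

*Part (ii).* Let $Z=Z_0+\xi$ with $\|\xi\|_\beta\le\eta_0$. Extend $Z_0$ and $\xi$ slightly beyond $[0,\tau]$ by their Taylor polynomials of degree $\lceil\beta\rceil-1$ at the endpoints. This multiplies their norms by at most a constant.

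If the extension is short and $\eta_0$ is small, the first coordinate of $Z$ has derivative bounded below by a positive constant. Its inverse $T$ is then defined on a fixed compact interval $I$, whose interior contains the first coordinate of $Z_0(t)$ for all $t\in[0,\tau]$. Moreover $\|T\|_\beta\le C$.

Choose a fixed smooth function $\chi$ that equals one near $Z_0([0,\tau])$ and has compact support in the interior of $\{z\in\mathcal K:z_1\in I\}$. Put
$$
\varphi_Z(z)=z-\chi(z)\,\xi\{T(z_1)\},
$$
with $\varphi_Z(z)=z$ outside that support. Then $\|\varphi_Z-\mathrm{id}\|_\beta\le C\eta_0$. For small $\eta_0$, this is at most $\rho$, the map $\varphi_Z$ sends $\mathcal K$ into itself, and $\chi\{Z(t)\}=1$. Therefore
$$
\varphi_Z\{Z(t)\}=Z_0(t),\qquad0\le t\le\tau .
$$

Under $(Z,F^{\varphi_Z})$, the marks are thus conditionally independent given the events, with distributions $F\{\cdot\mid J_i,Z_0(s_i)\}$ that do not depend on $Z$. Average any estimator over marks drawn from these distributions. The result is a real-time events-only estimator. By Jensen's inequality, its risk at $Z$ is at most the original risk at $(Z,F^{\varphi_Z})$. The minimax risk is therefore at least $\mathcal R_E$, and ignoring the marks gives the reverse inequality.

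If $\beta=m$, take $L\le\eta_0$. If $\beta<m$, the ball $\{\|\xi\|_m\le L\}$ is compact in the $\beta$-norm. On that ball, uniform convergence to zero implies convergence in the $\beta$-norm, so a small enough $\delta$ gives $\|\xi\|_\beta\le\eta_0$.

*Part (iii).* Take $L\le\eta_0$. By Proposition 2, for small $\sigma$ and large $n$, $\mathcal R(F')\le\mathcal R_E/8$ throughout $\mathfrak F(F)$. By part (ii), every estimator has worst-case risk at least $\mathcal R_E/2$ under some $F'$. Finally, $\mathcal R_E/2\ge2\mathcal R(F')+\mathcal R_E/4$ and $\mathcal R_E\ge cn^{1/(2\beta+1)}$. ∎

*Proof of Corollary 2.* Attach an independent uniform variable $v_i\in[0,1]$ to each attempt. Process the attempts in increasing order of $v_i$, with descriptor $(v_i,s_i)$. Each path defines a scenario in the sense of Section 3.1. Use the weights $M_i=M(s_i)1\{v_i>1-\epsilon\}$.

Attempts with $v_i\le1-\epsilon$ form a sample from the original model with $n$ replaced by $(1-\epsilon)n$, independent of the others. An oracle can fit a retrospective estimator to this sample and use it thereafter. For the new sequential problem, this gives
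$$
\mathcal R(F)\le\epsilon n\,\mathcal R^{\mathrm{ret}}_{(1-\epsilon)n}(F).
$$
The net estimator of Section S4, run with identity weights and followed by inversion of $q$, gives $\mathcal T(F)\le CK_n$. Apply Theorem 1 and Proposition 1 with $H=\lceil n^{1/(2\beta+1)}\rceil$ and arbitrarily small $\varepsilon$. The estimator (5) has risk at most $\mathcal R(F)+o(K_n)$, uniformly over the paths.

Let $\widehat q_v(t)$ be its output for the descriptor $(v,t)$, given the attempts with $v_i<v$. By the compensation formula, its risk is $n$ times the integral over $v\in(1-\epsilon,1)$ of the expected loss (8) of $\widehat q_v$. By convexity, $\epsilon^{-1}\int_{1-\epsilon}^1\widehat q_v\,dv$ has risk at most $\mathcal R^{\mathrm{ret}}_{(1-\epsilon)n}(F)+o(K_n/n)$. The bound (S4) completes the proof. ∎

### S6 Proof of Theorem 3

Under $F_\theta$, the statistic $\theta^\top W/\sqrt P$ has law $N(z,\sigma^2)$. The component of $W$ orthogonal to $\theta$ is independent noise, and averaging over it cannot increase quadratic risk. Hence $\mathcal R(F_\theta)=\mathcal R(F)$. Applying Lemma S2 to $2^P$ near-minimax estimators, one for each $\theta$, gives
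$$
\mathcal R(F)\le V_n\le\mathcal R(F)+4\bar MP\log2 .
$$
The first limit follows from Proposition 2(i).

For the second, take any estimator and let $V$ be its worst-case risk over $(\theta,Z)$. Use it as the only candidate in Lemma S2, run on artificial marks drawn from $\mathsf P_i=N(0,\sigma^2I_P)$. The resulting estimator uses only the events.

Fix $Z$. Let $\mathsf Q_i$ be the conditional law of mark $i$ given the earlier marks when $\theta$ is uniform on $\{-1,1\}^P$. Under $\mathsf Q$, the candidate's risk is an average over $\theta$, and so is at most $V$.

We bound the divergence by the standard second-moment calculation for random signs (Ingster and Suslina, 2003). Let $y$ have entries $Z(s_i)/(\sigma\sqrt P)$, indexed by the assessed calls. Given the events, the $P$ standardized coordinate sequences of the marks are independent. Each has law $\frac12N(y,I)+\frac12N(-y,I)$ under $\mathsf Q$ and $N(0,I)$ under $\mathsf P$. The likelihood ratio of one sequence has second moment $\cosh|y|^2$ under $\mathsf P$. The total divergence is therefore at most
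$$
P\log\cosh|y|^2\le P|y|^4/2 .
$$
The number of assessed calls is Poisson with mean at most $n$, and $|Z(t)|\le\delta_0K_n^{-m}$. The expected divergence is thus at most $Cn^2K_n^{-4m}/P=CK_n^2/P$.

Lemma S2 gives $\mathcal R_E\le V+CK_n^2/P$. Hence $\mathcal R_E-CK_n^2/P\le V_n\le\mathcal R_E$. Since $\mathcal R_E\ge cK_n$, the second limit follows. ∎
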